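# A process of zero entropy and nearly linear complexity that satisfies the central limit theorem along every set, and applications to the Nadaraya-Watson estimator

Claude

*Autonomous unpublished manuscript*

**Abstract**

Limit theorems for non-stationary mixtures of stationary processes rely on a central limit theorem that holds along every asymptotically measurable set of indices. We ask how much randomness this property requires. We construct a stationary sequence of signs, pairwise independent and mixing of all orders, whose weighted sums are asymptotically normal for all deterministic weights satisfying the Lindeberg condition, and which has only $n^{1+o(1)}$ words of length $n$. In particular, each term is a function of the previous ones. The exponent 1 is optimal: if a non-zero, centered, finite-valued stationary process with covariances tending to zero has $O(n)$ words for infinitely many lengths $n$, then the central limit theorem fails along some asymptotically measurable set. With the constructed errors, the Nadaraya-Watson estimator is asymptotically normal for any functional covariates independent of the errors, provided the kernel is bounded and the squared kernel weights have a divergent sum.

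**Keywords:** Central limit theorem, asymptotically measurable sets, zero entropy, word complexity, non-parametric regression, non-stationarity.

**AMS subject classification:** 60F05, 60G10, 37B10, 62G08.

## 1 Introduction

Consider the regression model

$$Y_i=\phi(X_i)+\varepsilon_i,\qquad i=0,\dots,n-1,\tag{1}$$

with covariates in a semi-normed space $(\mathcal D,\|\cdot\|)$ and centered errors independent of the covariates. The Nadaraya-Watson estimator is

$$\widehat\phi_n(x)=\frac{\sum_{i<n}Y_iK_n(X_i)}{\sum_{i<n}K_n(X_i)},\qquad K_n(u)=K\left(\frac{\|u-x\|}{h_n}\right),\tag{2}$$

with $0/0=0$. Aspirot, Bertin and Perera [1] proved its asymptotic normality when $X_i=\varphi(\xi_i,Z_i)$, where $\xi$ is stationary and $Z$ is a non-stationary sequence of regimes. This extended a theorem of Masry [2]. Their tool, which goes back to Perera ([3], [4]), is a central limit theorem for the sums

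$$S_n(A,\varepsilon)=\frac1{\sqrt n}\sum_{i\in A,\ 0\le i<n}\varepsilon_i$$

of a weakly dependent process. It holds for every asymptotically measurable set $A$, that is, every set whose pair frequencies converge, and it is applied to the level sets of $Z$.

The set $A$ may be tailored to any pattern in the law of the process. It is therefore natural to ask whether a process can satisfy the theorem along all these sets without being unpredictable, and if so, how few trajectories it can have. We measure this by the complexity $p(n)$, the number of values that $(\varepsilon_0,\dots,\varepsilon_{n-1})$ takes with positive probability.

Central limit theorems with general weights or index sets are known for strongly mixing sequences and certain martingale differences ([5]), and for functions of independent variables ([6]). A non-constant finite-valued process of any of these types has positive entropy, so that $p(n)$ grows exponentially. For sums over intervals, positive entropy is not needed. Burton and Denker [7] and Volný [8] found observables with Gaussian limits in every aperiodic system, and real-analytic examples of zero entropy were recently given in [9]. Björklund [10] obtained Fourier central limit theorems under completely positive entropy, together with a zero-entropy counterexample based on the Rudin-Shapiro sequence. Independence of finite order is compatible with zero entropy ([11]), but does not imply the central limit theorem ([12]). Creutz [13] showed that mixing of all orders is possible at any superlinear complexity and impossible at linear complexity. We know of no earlier zero-entropy sequence that satisfies the central limit theorem along every set.

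In Theorem 1 we construct such a sequence. Its complexity satisfies

$$p(n)\le n\exp\left(C(\log n)^{2/3}(\log\log n)^{1/3}\right),\qquad n\ge3,\tag{3}$$

and the central limit theorem holds for all Lindeberg weights, however sparse their support. Theorem 2 shows that, for finite-valued processes with covariances tending to zero, a non-zero centered process with this property must have $p(n)/n\to\infty$. Thus the critical exponent is 1. We do not know whether every superlinear growth of $p$ can be attained.

For fixed $n$, sets of few sign vectors that imitate independent signs in all linear forms are studied as pseudorandom generators for halfspaces ([14]). Here a single shift-invariant law must do this at all scales, and almost all of its $n^{1+o(1)}$ words are shifts of one another. The construction borrows several ideas. Randomized Hadamard matrices are used as in Cherapanamjeri and Nelson [15]. Local orthogonal transforms are joined by a sampling step, as in Indyk's embeddings [16]. Exact decorrelation comes from complementary sets of sequences ([17]), and periodicity is removed by random spacers, as in Ornstein [18].

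Section 2 contains the definitions, two finite-dimensional propositions and the construction. The results are stated in Section 3 and applied to the estimator (2) in Section 4. The proofs are in Section 5.

## 2 Preliminaries

For a finitely supported $a:\mathbb Z\to\mathbb R$, or a vector of $\mathbb R^d$, we write $|a|$ for the Euclidean norm, $|a|_\infty$ for the maximum norm and $\langle\cdot,\cdot\rangle$ for the scalar product. The symbol $\overset w\Longrightarrow$ denotes convergence in law. The letters $c,C$ denote positive constants, which are absolute except in Theorem 2 and its proof. A *list* may contain repetitions. It is *symmetric* if $v$ and $-v$ always occur equally often.

### 2.1 Notion of asymptotically measurable family

**Definition 1.** *Subsets $A^1,\dots,A^r$ of $\mathbb N$ form an asymptotically measurable family if the limits*

$$F(d,A^j,A^l)=\lim_{n\to\infty}\frac1n\,\mathrm{card}\{0\le i<n:\ i\in A^j,\ i+d\in A^l\}$$

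*exist for all $d\in\mathbb N$ and all $j,l$. When $r=1$ we speak of an asymptotically measurable set.*

The border functions of [1] then exist as well.

### 2.2 Two finite-dimensional approximations

The first proposition replaces $d$ independent signs by a list of about $d$ vectors. It is a version for signs, with a relative error, of the main theorem of [15]. Its proof follows the dyadic conditioning used there.

**Proposition 1.** *Let $d\ge2$ and $0<\delta\le1/4$. There is a symmetric list $\mathcal F$ in $\{-1,1\}^d$, with $d\le\mathrm{card}(\mathcal F)\le Cd\,\delta^{-2}\log^3(d/\delta)$, such that for $v$ uniform on $\mathcal F$ and all $x\in\mathbb R^d$:*

*(i) $E\langle v,x\rangle^2=|x|^2$;*

*(ii) $\left|E\cos\langle v,x\rangle-\prod_b\cos x_b\right|\le\delta|x|^2$;*

*(iii) $E\left[\langle v,x\rangle^2\,1_{\{\langle v,x\rangle^2>|x|^2/\delta\}}\right]\le8\delta|x|^2$.*

The second replaces independent choices among $M$ symbols by a few fixed arrangements, whose number does not depend on $M$. The bound holds after summing over shifts.

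**Proposition 2.** *Let $M\ge1$, $\kappa\ge1$ and $1/\delta\ge4$ be integers, and put*

$$\Lambda=\kappa/\delta^2,\qquad Q=(2\kappa^2/\delta^2)^7,\qquad q=QM.$$

*There are maps $\pi_1,\dots,\pi_\Lambda:\{0,\dots,q-1\}\to\{1,\dots,M\}$, each taking every value exactly $Q$ times, with the following property. Let $(e_s)_{s\in\mathbb Z}$ be non-negative and finitely supported. Let $z_s:\{1,\dots,M\}\to[0,2]$ satisfy $z_s\le\kappa e_s$ and $\bar z_s:=M^{-1}\sum_jz_s(j)\le e_s$. Then*

$$\sum_{t\in\mathbb Z}\left|\frac1\Lambda\sum_{\lambda=1}^\Lambda\prod_{b=0}^{q-1}\big(1-z_{t+b}(\pi_\lambda(b))\big)-\prod_{b=0}^{q-1}(1-\bar z_{t+b})\right|\le8\delta q\sum_se_s.\tag{4}$$

### 2.3 Construction of the process

Put $\delta_\ell=(\ell+2)^{-2}$, $\kappa_0=1$ and $\kappa_{\ell+1}=\kappa_\ell/\delta_\ell^3$. We define symmetric lists $\mathcal W_\ell$ of $M_\ell$ sign words of length $L_\ell$, starting from $\mathcal W_0=(+1,-1)$, $L_0=1$ and $M_0=2$.

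Suppose that $\mathcal W_\ell=(w_1,\dots,w_{M_\ell})$ is given. Proposition 2 with $(M_\ell,\kappa_\ell,\delta_\ell)$ provides $\Lambda_\ell$, $Q_\ell$, $q=q_\ell$ and the maps $\pi_\lambda$. Proposition 1 with $(q+1,\delta_\ell)$ provides a list $\mathcal F_\ell$ of vectors $v=(v_0,\dots,v_q)$. Set $L_{\ell+1}=qL_\ell+1$.

For $\iota\in\{0,1\}$, the *cutting* $\iota$ divides $\{0,\dots,L_{\ell+1}-1\}$ into $q$ blocks of length $L_\ell$, numbered from $0$ to $q-1$, and one site called a *spacer*. The spacer lies just before the last block if $\iota=0$, and just after the first block if $\iota=1$. Thus block $b$ starts at

$$o_\iota(b)=bL_\ell+\iota,\qquad\text{except that}\quad o_0(q-1)=(q-1)L_\ell+1,\quad o_1(0)=0.\tag{5}$$

The list $\mathcal W_{\ell+1}$ contains one word for each triple $(\iota,\lambda,v)$. This word uses the cutting $\iota$, and carries $v_bw_{\pi_\lambda(b)}$ on block $b$ and $v_q$ on the spacer. Hence

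$$M_{\ell+1}=2\Lambda_\ell\,\mathrm{card}(\mathcal F_\ell)\ge2q_\ell\ge2M_\ell.$$

Now fix $N$. Tile $\mathbb Z$ by *blocks of level $N$*, which are intervals of length $L_N$ with a uniformly distributed phase. For $\ell=N-1,\dots,0$, divide each block of level $\ell+1$ into blocks of level $\ell$ and a spacer, using independent fair choices of $\iota$. Let $\mathcal G_m$ be the $\sigma$-algebra generated by the positions of the blocks of levels $m,\dots,N$.

**Definition 2.** *For $k\le N$, the process $\varepsilon^{k,N}$ is obtained by writing independent uniform words of $\mathcal W_k$ on the blocks of level $k$, and independent fair signs on the remaining sites.*

These processes are stationary. Since $\{-1,1\}^{\mathbb Z}$ is compact, the laws of $\varepsilon^{N,N}$ converge along a subsequence. We denote by $\varepsilon^*$ a process with the limit law.

## 3 Results

### 3.1 Assumptions

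The positive result concerns deterministic weights $a^n:\mathbb Z\to\mathbb R$ with the following property.

$(A_1)$ Each $a^n$ is non-zero and finitely supported, and $|a^n|_\infty/|a^n|\to0$.

The negative result concerns a stationary process $\varepsilon$, with covariances $\gamma(d)=E(\varepsilon_0\varepsilon_d)$, that satisfies the next two conditions.

$(B_1)$ The process is centered and takes finitely many values, $\gamma(0)>0$, and $\gamma(d)\to0$ as $d\to\infty$.

$(B_2)$ $\liminf_np(n)/n<\infty$.

**Remarks on the assumptions:**

- Condition $(A_1)$ is necessary and sufficient for the central limit theorem with independent signs. It places no restriction on the location of the support.
- The decay of $\gamma$ in $(B_1)$ is weaker than the summability hypothesis $(H_1)$ of [1].
- The Rudin-Shapiro process, which is pairwise independent, satisfies $(B_1)$ and $(B_2)$.

### 3.2 Asymptotic normality and complexity

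We first compare $\varepsilon^{N,N}$ with $\varepsilon^{k,N}$, with an error that does not depend on the support of the weights (Proposition 3). We then study $\varepsilon^{k,N}$ (Proposition 4). For a finite set $I$, write $\varepsilon_I=\prod_{i\in I}\varepsilon_i$.

**Proposition 3.** *For $1\le k\le N$ and every finitely supported $a$, we have $E\langle a,\varepsilon^{N,N}\rangle^2=|a|^2$ and*

$$\left|Ee^{i\langle a,\varepsilon^{N,N}\rangle}-Ee^{i\langle a,\varepsilon^{k,N}\rangle}\right|\le\frac{18}k|a|^2.$$

**Proposition 4.** *Let $k\ge1$, $m=k+4^kL_k^2$ and $N\ge m$.*

*(i) For every finitely supported $a$,*

$$\left|Ee^{i\langle a,\varepsilon^{k,N}\rangle}-e^{-|a|^2/2}\right|\le8\cdot2^{-k}|a|^2+L_m|a|_\infty|a|+L_k^2|a|_\infty^2|a|^2.$$

*(ii) For every non-empty finite $I\subset\mathbb Z$ there is $c_k(I)\in[-1,1]$, independent of $N$ and invariant under translations of $I$, such that*

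$$E\left|E(\varepsilon_I^{k,N}\mid\mathcal G_m)-c_k(I)\right|\le16\cdot2^{-k}+\mathrm{diam}(I)/L_k.$$

**Theorem 1.** *The stationary process $\varepsilon^*$ has the following properties.*

*(i) Its terms are pairwise independent fair signs, and it is mixing of all orders in the sense of ergodic theory.*

*(ii) Its complexity satisfies (3). In particular it has zero entropy, and $\varepsilon^*_0$ is almost surely a function of $(\varepsilon_i^*)_{i<0}$.*

*(iii) Under $(A_1)$, $\ \langle a^n,\varepsilon^*\rangle/|a^n|\overset w\Longrightarrow N_1(0,1)$.*

*(iv) For every asymptotically measurable family $A^1,\dots,A^r$,*

$$\big(S_n(A^1,\varepsilon^*),\dots,S_n(A^r,\varepsilon^*)\big)\overset w\Longrightarrow N_r(0,\Sigma),\qquad\Sigma(j,l)=F(0,A^j,A^l).$$

Part (iii) includes the sums over arbitrary finite sets whose cardinality tends to infinity. Part (iv) is the conclusion of Proposition 1 of [1] for this process.

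**Theorem 2.** *Under $(B_1)$ and $(B_2)$, there are an asymptotically measurable set $A$ of density $1/2$ and a constant $c>0$ such that, for every integer $T\ge1$,*

$$\limsup_{n\to\infty}P\big(|S_n(A,\varepsilon)|\ge cT\big)\ge\frac c{T^2}.$$

*Hence $S_n(A,\varepsilon)$ does not converge to a Gaussian law, nor to any law with finite variance.*

**Remark.** Theorem 1 cannot be reached through moment bounds. For a sign process, take a most probable word of length $n$, and let $B$ be the set of positions of its majority letter. Then

$$E|S_n(B,\varepsilon)|^r\ge2^{-r}n^{r/2}/p(n).$$

The fourth moment hypothesis $(H_3)$ of [1] therefore forces at least quadratic complexity. For $\varepsilon^*$, the supremum over $B$ of the moment of order $r$ tends to infinity for every $r>2$.

## 4 Application to regression with predictable errors

Take $\varepsilon=\sigma\varepsilon^*$ in (1), with $\sigma>0$. Let $(X_i)$ be any sequence of covariates independent of $\varepsilon^*$. For example, one may take $X_i=\varphi(\xi_i,Z_i)$ with no regularity assumption on $Z$. Let $K\ge0$ be bounded and supported in $[0,1]$, and set

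$$U_n=\sum_{i<n}K_n(X_i),\qquad V_n=\sum_{i<n}K_n(X_i)^2,\qquad\widetilde\phi_n(x)=\frac1{U_n}\sum_{i<n}K_n(X_i)\phi(X_i).$$

**Corollary 1.** *If $V_n\to\infty$ in probability, then*

$$\frac{U_n}{\sigma\sqrt{V_n}}\left(\widehat\phi_n(x)-\widetilde\phi_n(x)\right)\overset w\Longrightarrow N_1(0,1).$$

*If moreover $|\phi(u)-\phi(x)|\le L\|u-x\|^\beta$ for all $u$, and $h_n^\beta U_n/\sqrt{V_n}\to0$ in probability, then $\widetilde\phi_n(x)$ may be replaced by $\phi(x)$.*

Under these conditions, the confidence intervals designed for independent errors have their nominal asymptotic level, although every error is determined by its past. For this reason, the independence between covariates and errors is essential.

Theorem 2 gives a limitation. Suppose that the errors satisfy $(B_1)$ and $(B_2)$, that $K(0)>0$ and that $h_n\to0$. Use two regimes, with $X_i=x$ for $i\in A$ and $X_i=x'$ otherwise, where $\|x-x'\|>0$. For large $n$,

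$$\sqrt n\,\big(\widehat\phi_n(x)-\phi(x)\big)=(2+o(1))\,S_n(A,\varepsilon),$$

and this has no Gaussian limit.

## 5 Proofs of the results

We use two concentration inequalities.

- Talagrand's inequality (see [19], Chapter 4). If $f$ is convex and $B$-Lipschitz on $[-1,1]^n$ and $\sigma$ is a vector of independent fair signs, then $P(|f(\sigma)-Ef(\sigma)|>u)\le Ce^{-cu^2/B^2}$.
- McDiarmid's inequality ([20]). If a function $f$ of independent variables changes by at most $c_j$ when the $j$-th variable is changed, then $P(|f-Ef|>u)\le2\exp(-2u^2/\sum_jc_j^2)$.

We also use the bound $|\prod\alpha_j-\prod\beta_j|\le\sum|\alpha_j-\beta_j|$ for numbers of modulus at most 1.

### 5.1 Proof of Proposition 1

Let $D$ be the power of 2 in $[d,2d)$. Let $h_1,\dots,h_D\in\{-1,1\}^d$ be the rows of the first $d$ columns of a Hadamard matrix of order $D$. Take independent fair signs $\sigma_{r,b}$, $r\le R$, $b\le d$. Let $\mathcal F$ consist of the vectors $(\sigma_{r,b}h_j(b))_b$, $r\le R$, $j\le D$, and their opposites. Orthogonality of the columns gives (i) for every $\sigma$. Below, $E_v$ denotes the average over $\mathcal F$.

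Put $G(x)=E_v\cos\langle v,x\rangle-\prod_b\cos x_b$. We have $|G|\le2$. By (i) and Taylor's formula, $|G(x)|\le d|x|^4/24$. So (ii) is clear unless $\delta/d\le|x|^2\le2/\delta$.

By (i), $G$ is 2-Lipschitz. In the remaining range, rounding the coordinates of $x$ towards zero on the grid of mesh $\delta^2/(4d^2)$ changes $G$ by at most $\delta|x|^2/2$. It therefore suffices to prove $|G(x)|\le\delta|x|^2/2$ for grid points with $|x|^2\le2/\delta$. Each coordinate of such a point has at most $(d/\delta)^C$ possible values.

Rank the coordinates by decreasing modulus. Let group $s$ consist of the ranks from $2^s$ to $2^{s+1}-1$, for $0\le s\le s_0=\lfloor\log_2d\rfloor$. Let $u$ be the restriction of $x$ to the groups before $s$, let $u'$ be its restriction to group $s$, and put $\rho=|u+u'|$. Then $|u'|_\infty^2\le2^{-s}\rho^2$, and as $x$ varies there are at most $(d/\delta)^{C2^s}$ pairs $(u,u')$. Define

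$$\Xi(u,u')=E_v\cos\langle v,u+u'\rangle-\Big(\prod_b\cos u'_b\Big)E_v\cos\langle v,u\rangle.$$

By telescoping, $|G(x)|$ is at most the sum of the $s_0+1$ corresponding values of $|\Xi|$.

Fix a pair with $u'\neq0$, and condition on the signs $\sigma_{r,b}$ with $b$ outside the support of $u'$. Put

$$\alpha_{r,j}=\sum_b\sigma_{r,b}h_j(b)u_b,\qquad\beta_{r,j}=\sum_b\sigma_{r,b}h_j(b)u'_b,$$

and regard

$$f=\frac1{RD}\sum_{r,j}\left[\cos(\alpha_{r,j}+\beta_{r,j})+\tfrac12\beta_{r,j}^2\right]$$

as a function of the remaining variables $\sigma_{r,b}\in[-1,1]$. It is convex. At the vertices of the cube its quadratic part is the constant $|u'|^2/2$, so that $\Xi=f-Ef$. Moreover

$$\frac{\partial f}{\partial\sigma_{r,b}}=\frac{u'_b}R\cdot\frac1D\sum_jh_j(b)\,\omega_{r,j},\qquad\omega_{r,j}=\beta_{r,j}-\sin(\alpha_{r,j}+\beta_{r,j}).$$

Since $|\omega|\le|\alpha|+2|\beta|$, we have $D^{-1}\sum_j\omega_{r,j}^2\le(|u|+2|u'|)^2\le5\rho^2$ on the whole cube. Bessel's inequality gives $|\nabla f|^2\le5\cdot2^{-s}\rho^4/R$. By Talagrand's inequality,

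$$P\left(|\Xi|>\frac{\delta\rho^2}{2(s_0+1)}\right)\le C\exp\left(-\frac{c\,\delta^2R\,2^s}{(s_0+1)^2}\right).$$

For $R=\lceil C\delta^{-2}\log^3(d/\delta)\rceil$ with $C$ large, these probabilities have a sum smaller than 1 over all $s$ and all pairs. This proves (ii) for some $\sigma$.

For (iii), let $|x|=1$, $\theta^2=8\delta$ and $\psi(y)=y^2/2-1+\cos y\ge0$. The fourth moment of a normalized sum of independent signs is at most 3. Hence (i) and (ii) give

$$E_v\psi(\theta\langle v,x\rangle)\le\theta^4/8+\delta\theta^2=2\delta\theta^2.$$

Since $\psi(y)\ge y^2/4$ for $y^2\ge8$, (iii) follows. □

### 5.2 Proof of Proposition 2

Put $\nu=2\kappa^2/\delta^2\ge32$, so that $Q=\nu^7$ and $\Lambda\le\nu$. Extend each $\pi_\lambda$ to $\mathbb Z$ by an extra symbol $*$ outside $\{0,\dots,q-1\}$. A *test* is an expression

$$\Psi(\pi)=\frac1q\sum_{t=0}^{q-1}\prod_{j=1}^\nu f_j\big(\pi_{\lambda_j}(s_j-t)\big),$$

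where $0\le s_j<2q$ and $f_j:\{1,\dots,M,*\}\to[-1,1]$. Products with fewer factors are included by taking $f_j=1$. Let $E_0$ denote expectation when the values $\pi_\lambda(b)$, $0\le b<q$, are independent and uniform.

**Lemma 1.** *There are maps $\pi_\lambda$, each taking every value in $\{1,\dots,M\}$ exactly $Q$ times, such that $|\Psi(\pi)-E_0\Psi|\le2/\nu$ for every test.*

*Proof.* The difference is affine in each $f_j$, so we may suppose that the $f_j$ take values in $\{-1,1\}$. There are then at most $(4\Lambda q2^M)^\nu\le(16\nu^8)^{M\nu}$ tests.

Draw $\pi$ at random. Changing one value of $\pi_\lambda$ changes $\Psi$ by at most $2\nu_\lambda/q$, where $\nu_\lambda=\mathrm{card}\{j:\lambda_j=\lambda\}$. The squares of these bounds sum to at most $4\nu^2/q$. By McDiarmid's inequality, the probability that some test deviates by more than $1/\nu$ is at most

$$2(16\nu^8)^{M\nu}e^{-\nu^3M/2}<1/2.$$

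The expected number of changes needed to make every $\pi_\lambda$ take each value $Q$ times is at most $\Lambda M\sqrt Q/2$. With probability at least $1/2$, therefore, $\Lambda M\sqrt Q$ changes suffice. They alter each test by at most $2\nu\Lambda/\sqrt Q\le1/\nu$. Take a realization in both events and make the changes. □

We show that the average over $0\le t<q$ of the terms of (4) is at most $4\delta\mathcal E$, where $\mathcal E=\sum_{0\le s<2q}e_s$. Translating by multiples of $q$ and summing then gives (4).

The claim is clear if $\mathcal E=0$. It is also clear if $\mathcal E>1/\delta$, since each term is at most 2. Suppose that $0<\mathcal E\le1/\delta$.

For $0\le s-t<q$, put $Z_s^\lambda=z_s(\pi_\lambda(s-t))$ and $\bar Z_s=\bar z_s$. For other $s$, put both equal to zero. These quantities depend on $t$, and both are functions of the symbol $\pi_\lambda(s-t)$. Under $E_0$ and for fixed $t$, the $Z_s^\lambda$ are independent, with means $\bar Z_s$ and variances at most $\kappa e_s^2$.

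Call $s\in\{0,\dots,2q-1\}$ *heavy* if $e_s>(\delta/\kappa)^2\mathcal E$, and *light* otherwise. There are at most $\nu/2$ heavy indices, and

$$\kappa^2\sum_{\rm light}e_s^2\le\delta^2\mathcal E^2\le\delta\mathcal E.$$

Define

$$D^\lambda=\sum_{\rm light}(Z_s^\lambda-\bar Z_s),\qquad H=\frac1\Lambda\sum_\lambda\prod_{\rm heavy}(1-Z_s^\lambda)-\prod_{\rm heavy}(1-\bar Z_s).$$

For numbers $z_s\in[0,2]$ we have $|\prod(1-z_s)-e^{-\sum z_s}|\le\frac12\sum z_s^2$. Applying this to the two light products, we bound the term of index $t$ in (4) by

$$|H|+\frac1\Lambda\sum_\lambda|D^\lambda|+\delta\mathcal E.\tag{6}$$

With all indices heavy, telescoping gives

$$H=\frac1\Lambda\sum_\lambda\sum_s(\bar Z_s-Z_s^\lambda)\prod_{s'<s}(1-Z_{s'}^\lambda)\prod_{s'>s}(1-\bar Z_{s'}).$$

The summands are orthogonal under $E_0$. Hence

$$E_0H^2\le\frac{\kappa\,\mathcal E^2}\Lambda=\delta^2\mathcal E^2,\qquad E_0(D^\lambda)^2\le\kappa\sum_{\rm light}e_s^2\le\delta^2\mathcal E^2.$$

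Since $|Z_s^\lambda-\bar Z_s|\le\kappa e_s$, the averages over $t$ of $H^2$ and of $(D^\lambda)^2$ are linear combinations of tests, with coefficients whose absolute values sum to at most $\kappa^2\mathcal E^2$. By Lemma 1, each of these averages is at most

$$\delta^2\mathcal E^2+\frac2\nu\kappa^2\mathcal E^2=2\delta^2\mathcal E^2.$$

By the Cauchy-Schwarz inequality, the average of (6) is at most $(2\sqrt2+1)\delta\mathcal E\le4\delta\mathcal E$. □

### 5.3 Proof of Proposition 3

Fix $a$. For $\mathcal W_\ell=(w_j)_j$, set

$$y_t^\ell(j)=\sum_{u=0}^{L_\ell-1}a_{t+u}w_j(u),\qquad e_t^\ell=\frac1{M_\ell}\sum_jy_t^\ell(j)^2.$$

For a word of $\mathcal W_{\ell+1}$ we have $y_t^{\ell+1}(\iota,\lambda,v)=\langle v,x_{t,\iota,\lambda}\rangle$. Here the coordinates of $x_{t,\iota,\lambda}\in\mathbb R^{q_\ell+1}$ are the numbers $y^\ell_{t+o_\iota(b)}(\pi_\lambda(b))$, followed by $a_{t+s_\iota}$, where $s_\iota$ is the position of the spacer. By Proposition 1(i),

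$$e_t^{\ell+1}=\frac1{2\Lambda_\ell}\sum_{\iota,\lambda}|x_{t,\iota,\lambda}|^2.\tag{7}$$

**Lemma 2.** *For all $\ell\ge0$,*

$$\sum_te_t^\ell=L_\ell|a|^2.\tag{8}$$

*For all $\ell\ge1$ and all $t$,*

$$\frac1{M_\ell}\sum_j\left(1-\cos y_t^\ell(j)-\kappa_\ell e_t^\ell\right)_+\le4\delta_{\ell-1}e_t^\ell.\tag{9}$$

*Proof.* Identity (8) is clear for $\ell=0$. Each $\pi_\lambda$ takes every value $Q_\ell$ times. So if (8) holds at level $\ell$, then

$$\sum_t|x_{t,\iota,\lambda}|^2=q_\ell\sum_se_s^\ell+|a|^2=L_{\ell+1}|a|^2,$$

and (7) gives (8) at level $\ell+1$.

By (7) and $\kappa_{\ell+1}=\Lambda_\ell/\delta_\ell$, we have $2\kappa_{\ell+1}e_t^{\ell+1}\ge|x_{t,\iota,\lambda}|^2/\delta_\ell$. Also $(1-\cos y-z)_+\le\frac12y^21_{\{y^2>2z\}}$ for $z\ge0$. Apply Proposition 1(iii) and average over $(\iota,\lambda)$ to obtain (9) at level $\ell+1$. □

Given $\mathcal G_N$, the words of $\varepsilon^{N,N}$ are independent and centered. Therefore $E\langle a,\varepsilon^{N,N}\rangle^2=L_N^{-1}\sum_te_t^N=|a|^2$.

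Now let $1\le\ell<N$, and omit the index $\ell$ from $y,e,L,M,Q,q,\Lambda,\kappa,\delta$. Conditionally on $\mathcal G_{\ell+1}$, the characteristic functions of $\varepsilon^{\ell+1,N}$ and $\varepsilon^{\ell,N}$ at $a$ are products. The sites outside the blocks of level $\ell+1$ contribute the same factors to both. A block starting at $t$ contributes, respectively,

$$\widehat\Phi(t)=\frac1{2\Lambda}\sum_{\iota,\lambda}E_v\cos\langle v,x_{t,\iota,\lambda}\rangle\qquad\text{and}\qquad\Phi(t)=\frac12\sum_\iota\cos(a_{t+s_\iota})\prod_b\frac1M\sum_j\cos y_{t+o_\iota(b)}(j).$$

Such a block starts at $t$ with probability at most $1/L_{\ell+1}$. Hence

$$\left|Ee^{i\langle a,\varepsilon^{\ell+1,N}\rangle}-Ee^{i\langle a,\varepsilon^{\ell,N}\rangle}\right|\le\frac1{L_{\ell+1}}\sum_t|\widehat\Phi(t)-\Phi(t)|.\tag{10}$$

We estimate the sum in four steps.

1. In $\widehat\Phi$, replace $E_v\cos\langle v,x\rangle$ by the product of the cosines of the coordinates of $x$. By Proposition 1(ii), (7) and (8), the total error is at most $\delta L_{\ell+1}|a|^2$. For each $\iota$, the spacer factor is now common to both expressions.

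2. In both expressions, replace $o_\iota(b)$ by $bL+\iota$. By (5), this affects one factor for each $\iota$. Since $|\cos y_s(j)-\cos y_{s'}(j)|\le M(e_s+e_{s'})/2$, the total error is at most
$$2ML|a|^2=(2/Q)\,qL|a|^2\le\delta qL|a|^2.$$

3. In both expressions, replace $\cos y_s(j)$ by $1-z_s(j)$, where $z_s(j)=\min\{1-\cos y_s(j),\kappa e_s\}$. Each $\pi_\lambda$ takes every value $Q$ times. So, by (9) and (8), the total error in each expression is at most $4\delta_{\ell-1}q\sum_se_s=4\delta_{\ell-1}qL|a|^2$.

4. We have $0\le z_s\le\min\{2,\kappa e_s\}$ and $\bar z_s\le e_s$. Apply Proposition 2 on each residue class modulo $L$. The remaining difference has a sum at most $8\delta q\sum_se_s=8\delta qL|a|^2$.

Thus (10) is at most $18\delta_{\ell-1}|a|^2$. Sum over $k\le\ell<N$ and use $\sum_{\ell\ge k}(\ell+1)^{-2}\le1/k$. □

### 5.4 Proof of Proposition 4

Let $\zeta_t$ be the indicator that a block of level $k$ starts at $t$. The next lemma shows that the spacers make the phase of these blocks almost uniform.

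**Lemma 3.** *We have $1-3\cdot2^{-k}\le L_kE\zeta_t\le1$ and*

$$E\left|L_kE(\zeta_t\mid\mathcal G_m)-1\right|\le13\cdot2^{-k}.$$

*Proof.* The bound $L_kE\zeta_t\le1$ holds because the blocks are disjoint.

Call a block *inner* if it is neither first nor last in its parent. Call a block of level $k$ *regular* if it and its ancestors of levels below $m$ are inner. Let $\zeta'_t\le\zeta_t$ be the indicator that a regular block starts at $t$. Counting blocks and using $q_\ell\ge2^{\ell+1}$, we obtain

$$L_kE\zeta'_t\ge\prod_{\ell=k}^{N-1}\frac{(q_\ell-2)L_\ell}{q_\ell L_\ell+1}\ge1-\sum_{\ell\ge k}\frac3{q_\ell}\ge1-3\cdot2^{-k}.$$

Condition on $\mathcal G_m$. By (5), each regular block starts at $d+\beta$. Here $d$ is its starting point when all the cuttings of the blocks of levels $k+1,\dots,m$ equal 0, and $\beta$ is the sum of the cuttings of its ancestors at these levels. The points $d$ are at mutual distance at least $L_k$, and each $\beta$ is binomial with parameters $(m-k,1/2)$.

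The binomial probabilities are unimodal and bounded by $(m-k)^{-1/2}=2^{-k}/L_k$. Consider their values on an $L_k$-separated set. Apart from one point on each side of the mode, each value is at most the average over the $L_k$ consecutive integers that begin at that point and run towards the mode. These intervals are disjoint. It follows that

$$L_kE(\zeta'_t\mid\mathcal G_m)\le1+2\cdot2^{-k}.$$

For $W=L_kE(\zeta_t\mid\mathcal G_m)$, we deduce that $E(W-1)_+\le2\cdot2^{-k}+L_kE(\zeta_t-\zeta_t')\le5\cdot2^{-k}$. Finally, $E|W-1|=2E(W-1)_++1-EW\le13\cdot2^{-k}$. □

*Proof of (i).* Given $\mathcal G_k$, the variable $\langle a,\varepsilon^{k,N}\rangle$ is a sum of independent symmetric terms bounded by $L_k|a|_\infty$. Its conditional variance is $V=V'+V''$, where $V'=\sum_t\zeta_te_t^k$ and $V''$ is the sum of $a_i^2$ over the sites outside the blocks of level $k$. By (8) and Lemma 3, $EV=|a|^2$ and $EV''\le3\cdot2^{-k}|a|^2$.

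If $Y$ is symmetric and $|Y|\le B$, then $|E\cos Y-e^{-EY^2/2}|\le B^2EY^2$. The conditional characteristic function is therefore within $L_k^2|a|_\infty^2V$ of $e^{-V/2}$.

Lemma 3 and (8) give

$$E\left|E(V'\mid\mathcal G_m)-|a|^2\right|\le13\cdot2^{-k}|a|^2.$$

Given $\mathcal G_m$, the contributions to $V'$ of the blocks of level $m$ are independent and lie in $[0,L_m^2|a|_\infty^2]$. Hence $E\,\mathrm{Var}(V'\mid\mathcal G_m)\le L_m^2|a|_\infty^2|a|^2$. Altogether,

$$E\left|V-|a|^2\right|\le16\cdot2^{-k}|a|^2+L_m|a|_\infty|a|.$$

Since $y\mapsto e^{-y/2}$ is $1/2$-Lipschitz on $\mathbb R_+$, (i) follows.

*Proof of (ii).* Let $\mathcal T=\{t:I\subset[t,t+L_k)\}$. For $t\in\mathcal T$, let $\mu_t$ be the mean of $\prod_{i\in I}w(i-t)$ over $w\in\mathcal W_k$. Put $c_k(I)=L_k^{-1}\sum_{t\in\mathcal T}\mu_t$.

If $I$ lies in one block of level $k$, then $E(\varepsilon_I^{k,N}\mid\mathcal G_k)=\sum_{t\in\mathcal T}\zeta_t\mu_t$. Otherwise this sum is zero. The latter event has probability

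$$1-\mathrm{card}(\mathcal T)\,E\zeta_0\le3\cdot2^{-k}+\mathrm{diam}(I)/L_k.$$

Condition on $\mathcal G_m$ and apply Lemma 3 to each $\zeta_t$. □

### 5.5 Proof of Theorem 1

*Part (i).* The law of $\varepsilon^*$ is invariant under a global change of sign, and $E\langle a,\varepsilon^*\rangle^2=|a|^2$ by Proposition 3. So its terms are uncorrelated fair signs, hence pairwise independent.

The products $\varepsilon_I$ span the cylinder functions. For mixing of all orders it is thus enough to show that

$$E\varepsilon^*_J\to\prod_jE\varepsilon^*_{I_j},\qquad J=\bigcup_{j\le r}(I_j+n_j),$$

as the mutual distances of the $n_j$ tend to infinity. Taking $a=\frac\pi21_J$ in Proposition 3 gives

$$|E\varepsilon_J^{N,N}-E\varepsilon_J^{k,N}|\le45\,\mathrm{card}(J)/k.$$

Let $m$ be as in Proposition 4. When the sets $I_j+n_j$ are more than $L_m$ apart, the corresponding products of $\varepsilon^{k,N}$ are independent given $\mathcal G_m$. Proposition 4(ii), followed by the limit in $N$, then gives

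$$\Big|E\varepsilon^*_J-\prod_jc_k(I_j)\Big|\le\sum_j\left(\frac{45\,\mathrm{card}(I_j)}k+16\cdot2^{-k}+\frac{\mathrm{diam}(I_j)}{L_k}\right).$$

The same bound applies to each $I_j$ alone. The right-hand side tends to zero as $k\to\infty$, which proves the claim.

*Part (ii).* Every block of positive level begins and ends with a block of the level below. Hence, for $N\ge\ell$, the process $\varepsilon^{N,N}$ is a concatenation of words of $\mathcal W_\ell$ with at most one letter between consecutive words.

Let $L_{\ell-1}<n\le L_\ell$. Every window of length $n$ lies in a word $ww'$ or $wsw'$, where $w,w'\in\mathcal W_\ell$ and $s=\pm1$, and it starts before $w'$. This description does not depend on $N$, so it passes to the limit. Since $L_\ell+1\le q_{\ell-1}n\le M_\ell n$, we get

$$p(n)\le3M_\ell^2(L_\ell+1)\le3M_\ell^3\,n.\tag{11}$$

We have $\kappa_\ell=((\ell+1)!)^6$. So $\log Q_\ell$ and $\log\Lambda_\ell$ are of exact order $\ell\log\ell$. By construction,

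$$Q_\ell M_\ell\le M_{\ell+1}\le C\Lambda_\ell Q_\ell M_\ell\,\delta_\ell^{-2}\log^3(2Q_\ell M_\ell/\delta_\ell).$$

By induction, $c\,\ell^2\log\ell\le\log M_\ell\le C\ell^2\log\ell$ for $\ell\ge2$. Since $L_{\ell+1}\ge M_\ell L_\ell$, we have $\log n\ge\log L_{\ell-1}\ge c\,\ell^3\log\ell$ for large $\ell$. Therefore

$$\log M_\ell\le C(\log n)^{2/3}(\log\log n)^{1/3},$$

and (11) gives (3). The entropy of $\varepsilon_0^*$ given its past is at most $\lim n^{-1}\log p(n)=0$.

*Part (iii).* Fix $\theta\in\mathbb R$. Apply Propositions 3 and 4(i) to $a=\theta a^n/|a^n|$, and let $N\to\infty$ along the subsequence defining $\varepsilon^*$. Since $|a|_\infty\to0$, for every $k$ we obtain

$$\limsup_{n\to\infty}\left|Ee^{i\theta\langle a^n,\varepsilon^*\rangle/|a^n|}-e^{-\theta^2/2}\right|\le\left(\frac{18}k+8\cdot2^{-k}\right)\theta^2.$$

Let $k\to\infty$.

*Part (iv).* For $u\in\mathbb R^r$, take $a_i^n=n^{-1/2}\sum_ju_j1_{A^j}(i)$ for $0\le i<n$, and zero elsewhere. Then $|a^n|_\infty\to0$ and $|a^n|^2\to u^t\Sigma u$. If this limit is positive, use (iii). If it is zero, the sum tends to zero in $L^2$. The Cramér-Wold theorem completes the proof. □

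### 5.6 Proof of Theorem 2

We may suppose that $|\varepsilon_i|\le1$. Choose $C_0$ such that $\mathcal N=\{n:p(n)\le C_0n\}$ is infinite. The constants in this proof may depend on $\gamma(0)$ and $C_0$, but not on $T$ or $n$.

Fix an integer $T\ge1$ and $n\in\mathcal N$ with $n\ge T^2$, and put $m=\lceil n/T^2\rceil$. Take copies $u^1,\dots,u^m$ of $\varepsilon$, fair signs $g_1,\dots,g_m$ and standard normal variables $(\eta_i)_{i\in\mathbb Z}$, all independent. Define the stationary sequence

$$a_i=1_{\{G_i>\eta_i\}},\qquad G_i=\frac1{\sqrt m}\sum_{r=1}^mg_ru_i^r.$$

Let $\mu(w)>0$ be the probabilities of the $p(n)$ words of length $n$.

**Lemma 4.** *Let $\mathcal H$ be the random set of words $w$ with $|\sum_{i<n}a_iw_i|\ge c_1T\sqrt n$. For suitable $c_1,c_2>0$, we have $E\mu(\mathcal H)\ge c_2/T^2$.*

*Proof.* Let $a^+$ and $a^-$ be the sequences obtained by setting $g_1=1$ and $g_1=-1$. Put $G'_i=G_i-g_1u_i^1/\sqrt m$. Almost surely,

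$$\Delta:=\sum_{i<n}(a_i^+-a_i^-)u_i^1=\sum_{i<n}|u_i^1|\,1_{\{|G'_i-\eta_i|<|u_i^1|/\sqrt m\}}.$$

Given the $u^r$ and the $g_r$, the indicators are independent, and each has probability at most $1/\sqrt m$. Hence $E\Delta^2\le2n^2/m$. Moreover $G'_i$ is independent of $u^1$, and $P(|G'_i|\le2)\ge3/4$. Bounding the normal density from below on $[-3,3]$ gives $E\Delta\ge cn/\sqrt m$.

By the Paley-Zygmund inequality, $\Delta\ge cn/\sqrt m$ with probability at least $c$, for a smaller $c$. On this event, which is independent of $g_1$, at least one of the two values of $g_1$ gives $|\sum_{i<n}a_iu_i^1|\ge\Delta/2$. Since $m\le2n/T^2$, there are $c_1,c_3>0$ such that $(u^1_i)_{i<n}\in\mathcal H$ with probability at least $c_3$.

Let $n_w$ be the number of indices $r$ with $(u_i^r)_{i<n}=w$. By exchangeability, $E\sum_{w\in\mathcal H}n_w\ge c_3m$. Each $n_w$ is binomial, so

$$E\sum_w\frac{n_w^2}{\mu(w)}\le m^2+m\,p(n).$$

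The Cauchy-Schwarz inequality yields

$$E\mu(\mathcal H)\ge\frac{c_3^2m^2}{m^2+m\,p(n)}\ge\frac{c_3^2}{1+C_0T^2}.\qquad\square$$

We next control the pair frequencies of $a$. As $m\to\infty$, the finite-dimensional laws of $(G_i-\eta_i)$ converge to those of a centered stationary Gaussian sequence with covariances $\gamma(d)+1_{\{d=0\}}$. This sequence is ergodic by $(B_1)$. Let $a_i^\infty$ be the indicator that its $i$-th term is positive, and put $F(d)=E(a_0^\infty a_d^\infty)$. Then $F(0)=1/2$, and $F$ does not depend on $T$.

Cut $\{0,\dots,n-1\}$ into intervals of length $H$ and a remainder. By stationarity,

$$\frac1nE\max_{l\le n}\Big|\sum_{i<l}\big(a_ia_{i+d}-F(d)\big)\Big|\le\frac Hn+\frac1HE\Big|\sum_{i<H}\big(a_ia_{i+d}-F(d)\big)\Big|.\tag{12}$$

Let first $n\to\infty$, with $T$ fixed, and then $H\to\infty$. The ergodic theorem for $a^\infty$ shows that the left-hand side of (12) tends to zero.

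Let $(T_j)$ take each positive integer value infinitely often. By Lemma 4, $\mu(\mathcal H)\ge c_2/(2T^2)$ with probability at least $c_2/(2T^2)$, uniformly in $n$. Together with (12), this allows us to choose $n_j\in\mathcal N$ with $n_j\ge3n_{j-1}$, and deterministic $0$-$1$ sequences $a^{(j)}$, such that

$$P\Big(\Big|\sum_{i<n_j}a_i^{(j)}\varepsilon_i\Big|\ge c_1T_j\sqrt{n_j}\Big)\ge\frac{c_2}{2T_j^2},\tag{13}$$

$$\max_{d\le j}\ \max_{l\le n_j}\Big|\sum_{i<l}\big(a_i^{(j)}a_{i+d}^{(j)}-F(d)\big)\Big|\le\frac{n_j}j.\tag{14}$$

Fix a realization of $a^\infty$ whose pair frequencies converge to $F$. Define $1_A(i)=a^{(j)}_{i-n_j}$ for $n_j\le i<2n_j$, and $1_A(i)=a_i^\infty$ for all other $i\ge0$.

Fix $d$, and consider $\sum_{i<n}(1_A(i)1_A(i+d)-F(d))$. By (14), the part of this sum in $[n_j,2n_j)$ is $o(n_j)$. The part in a gap between these intervals, ending at $n'\le n$, is $o(n')$. Since the $n_j$ grow at least geometrically, the whole sum is $o(n)$. So $A$ is asymptotically measurable, with density $1/2$.

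By stationarity, the sum in (13) has the same law as

$$\sqrt{2n_j}\,S_{2n_j}(A,\varepsilon)-\sqrt{n_j}\,S_{n_j}(A,\varepsilon).$$

Hence, for $n=n_j$ or $n=2n_j$,

$$P\big(|S_n(A,\varepsilon)|\ge c_1T_j/3\big)\ge\frac{c_2}{4T_j^2}.$$

This proves the stated inequality. By the portmanteau theorem, a limit law would give mass at least $c/T^2$ to $\{|y|\ge cT\}$ for every integer $T$. Its second moment would be infinite. □

### 5.7 Proof of Corollary 1

On $\{V_n>0\}$, the statistic equals $\langle a,\varepsilon^*\rangle$ with $a_i=K_n(X_i)/\sqrt{V_n}$ for $0\le i<n$. Here $|a|=1$, and $|a|_\infty\le\sup K/\sqrt{V_n}$ tends to zero in probability.

Theorem 1(iii) holds for every sequence of weights satisfying $(A_1)$. Hence, for each $\theta$,

$$\lim_{\rho\to0}\ \sup_{|a|=1,\ |a|_\infty\le\rho}\left|Ee^{i\theta\langle a,\varepsilon^*\rangle}-e^{-\theta^2/2}\right|=0.$$

Conditioning on the covariates gives the first assertion. The second follows from $|\widetilde\phi_n(x)-\phi(x)|\le Lh_n^\beta$ on $\{V_n>0\}$ and Slutsky's lemma. □
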